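# A Short Proof of Consistency for the Latent Factor Model of High-Dimensional Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Gao, Pan and Wang proposed moment estimators for a probit factor model of binary data. They showed that the loading subspace, the noise variances and the fitted factor component are estimated consistently. We give a short, self-contained proof of these results for the same estimators. It rests on three deterministic inequalities: one for the estimated correlations, one for their leading spectral part, and one for the trimmed likelihood. The proof also gives convergence rates and removes their boundedness condition on the factors. Their requirement that the dimension $p$ grow more slowly than the square root of the sample size $n$ is weakened to $\log p=o(n)$.

**Keywords:** Binary data, Latent factor model, Probit model, Tetrachoric correlation.

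## 1. Introduction

Factor analysis explains the dependence among many variables by a few unobserved ones. For continuous data it is closely tied to principal components. Guttman [9] and Chamberlain and Rothschild [2] showed that the two come together as the dimension grows. Bai [1] developed inference for the resulting estimators, and Fan, Liao and Mincheva [6] analysed them through matrix perturbation bounds.

For binary data, the classical approach regards each variable as a thresholded normal one, which leads to Pearson's tetrachoric correlation [14]. Fan, Liu, Ning and Zou [7] proved a maximum-norm tail bound for a closely related rank-based estimator. Consistency in high-dimensional latent variable models has been studied for joint maximum likelihood [3], singular value decomposition [17], factor score proxies [8] and marginal maximum likelihood [4]. Shi, Gao, Pan and Wang [16] combine principal components of the tetrachoric matrix with a trimmed probit likelihood. Their main results are the consistency of the loading subspace (their Theorem 2) and of the fitted factor component (their Theorem 4). The first is derived in six steps from a second-order expansion of the correlation estimator. The second passes through three auxiliary estimators. The shortest route we know in the literature to a result like the first combines [7] with the Davis–Kahan theorem [5]. It costs a factor $\log p$ and does not treat the latent factors. For the second we know of no other proof.

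We prove all four theorems of [16] from three observations.

1. Inverting the bivariate normal probability at the *true* thresholds bounds the error of a tetrachoric correlation by the errors of three sample proportions, for every sample. Subspace consistency then needs only the variance of a proportion, with no expansion, exceptional event or union bound.
2. The rank-$d$ part of the estimated correlation matrix controls the loading subspace and the noise variances together. Its diagonal also shows that trimming small variances bounds the retained loadings.
3. Projecting the true loadings onto the estimated subspace is an exact change of variables in the likelihood. One Lipschitz bound then covers all plug-in errors, including the trimming, and no auxiliary estimator is needed.

The ingredients are classical, and our contribution is their arrangement. The first observation sharpens the Lipschitz argument of [7], using the Lipschitz property of copulas [13]. The use of Weyl's inequality is standard in factor analysis [6]. The projection reverses the one in [16], where the estimated loadings are projected onto the true subspace. The final localization by concavity is in the manner of Hjort and Pollard [10]. The only outside results invoked are Plackett's identity and the inequalities of Weyl and Hoeffding.

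Section 2 describes the estimators and states the theorems, numbered as in [16]. Two nondegeneracy conditions are used in the proofs of [16] without being listed there. We list them, and Section 3 shows that they cannot be omitted. Section 4 concludes. Appendix A contains the proofs, and Appendix B verifies the examples.

## 2. Methodology

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_k(A)$ for the $k$th largest eigenvalue of a symmetric matrix $A$. The letter $C$ denotes constants that do not depend on $n$, $p$ or the sample. Limits are taken as $n,p\to\infty$, and $\delta=n^{-1/2}+p^{-1}$.

### 2.1. The Probit Model

Let $e_1,\dots,e_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, where $\Sigma=(\sigma_{jk})$ has unit diagonal. We observe $Y_{ij}=I(e_{ij}>c_j)$. Put $P_j=P(Y_{ij}=1)=\Phi(-c_j)$ and $P_{jk}=P(Y_{ij}=Y_{ik}=1)$. Let $\widehat P_j$ and $\widehat P_{jk}$ be the sample proportions, and let $\widehat c_j=-\Phi^{-1}(\widehat P_j)\in[-\infty,\infty]$.

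For a standard bivariate normal pair $(U,V)$ with correlation $r\in[-1,1]$, let $\ell(a,b;r)=P(U>a,V>b)$, and let $\phi_2(a,b;r)$ be the density. For finite $a,b$, the function $\ell$ is continuous in $r$, and Plackett's identity [15] states that
$$\partial\ell(a,b;r)/\partial r=\phi_2(a,b;r)>0,\qquad |r|<1. \tag{1}$$
The estimator $\widehat\Sigma=(\widehat\sigma_{jk})$ has unit diagonal, and for $j\ne k$ it solves
$$\ell(\widehat c_j,\widehat c_k;\widehat\sigma_{jk})=\widehat P_{jk},\qquad \widehat\sigma_{jk}\in[-1,1]. \tag{2}$$
A solution always exists. Indeed, the values of the left side at $-1$ and $1$ are $\max(0,\widehat P_j+\widehat P_k-1)$ and $\min(\widehat P_j,\widehat P_k)$, which enclose $\widehat P_{jk}$. It is unique if both thresholds are finite. Otherwise every value solves (2), and we take $0$.

Write $\theta_{jk}=(c_j,c_k,P_{jk})^\top$, with sample version $\widehat\theta_{jk}$. Let $g$ be the inverse of $\ell$ in $r$, so that $\sigma_{jk}=g(\theta_{jk})$, and let $\dot g$ be its gradient. We keep the labels of [16] for the conditions.

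**(C1)** There is a constant $\pi_0>0$ with $\pi_0\le P_j\le1-\pi_0$ for all $j$.

Their condition (C2), the same requirement on $P_{jk}$, will not be needed.

**Theorem 1.** *Assume (C1), and that $|\sigma_{jk}|\le\sigma_{\max}$ for all $j\neq k$ and a constant $\sigma_{\max}<1$.*

*(1) For every sample and all $j\ne k$,*
$$|\widehat\sigma_{jk}-\sigma_{jk}|\le C\big(|\widehat P_j-P_j|+|\widehat P_k-P_k|+|\widehat P_{jk}-P_{jk}|\big). \tag{3}$$
*Consequently $E\|\widehat\Sigma-\Sigma\|_F^2\le Cp^2/n$.*

*(2) For each $\epsilon>0$ there is a constant $C_\epsilon>0$ such that*
$$P\Big\{\max_{j\ne k}\big|\widehat\sigma_{jk}-\sigma_{jk}-\dot g(\theta_{jk})^\top(\widehat\theta_{jk}-\theta_{jk})\big|>\epsilon\Big\}\le2p^2\exp(-C_\epsilon n).$$

Part (2) gives Theorem 1 of [16], because the exponent there falls below $C_\epsilon$ once its free constant $M_\epsilon$ is large. Only part (1) is used later.

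### 2.2. The Factor Structure

Suppose that $e_i=BZ_i+\varepsilon_i$. Here $B=(b_1,\dots,b_p)^\top\in\mathbb R^{p\times d}$, the number $d<p$ is fixed, and $Z_i$ has mean zero and covariance $I_d$. The noise $\varepsilon_i\sim N(0,D)$ is independent of $Z_i$, with $D=\mathrm{diag}(\tau_1^2,\dots,\tau_p^2)$. Thus
$$\Sigma=BB^\top+D,\qquad \|b_j\|^2+\tau_j^2=1.$$
Given $Z_i$, the variables $Y_{i1},\dots,Y_{ip}$ are independent, with
$$P(Y_{ij}=1\mid Z_i)=\Phi\{(b_j^\top Z_i-c_j)/\tau_j\}. \tag{4}$$
We use two further conditions.

**(C3)** There is a constant $\tau_{\min}>0$ with $\tau_j\ge\tau_{\min}$ for all $j$.

**(C0)** There is a constant $\lambda_0>0$ with $\lambda_d(B^\top B/p)\ge\lambda_0$.

Condition (C3) is the lower bound in the condition of that name in [16]. It gives $|\sigma_{jk}|=|b_j^\top b_k|\le1-\tau_{\min}^2$, so Theorem 1 applies under (C1) and (C3).

Condition (C0) is a standing assumption of [16]. There $B^\top B/p$ is positive definite, and its smallest eigenvalue is treated as a constant (Step 3 of their Appendix A.2 and Step 1 of their Appendix A.4). It is also condition A4 of [17].

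### 2.3. Identification and Estimation of the Loading Subspace

Let $\Sigma_d,\widehat\Sigma_d\in\mathbb R^{p\times d}$ hold orthonormal eigenvectors for the $d$ largest eigenvalues of $\Sigma$ and $\widehat\Sigma$, with ties broken arbitrarily. For a matrix $X$ of full column rank, let $H_X$ be the orthogonal projection onto its column space. Define $\mathcal D(B,X)=\mathrm{tr}\{(H_B-H_X)^2\}$.

**Theorem 2.** *Assume (C0), (C1) and (C3). Then (1) $\mathcal D(B,\Sigma_d)\le 8d/(\lambda_0p)^2$, and (2) $\mathcal D(B,\widehat\Sigma_d)=O_p(\delta^2)$.*

Both discrepancies therefore vanish, which is Theorem 2 of [16]. Their condition (C4), that $p\le\rho n^\xi$ with $\xi<1/2$, is not required.

### 2.4. Estimation of the Latent Factors

Put $\widehat H=\widehat\Sigma_d\widehat\Sigma_d^\top$ and $\widehat Q=I_p-\widehat H$. The variance estimator $\widehat\tau_j^2$ is the $j$th diagonal entry of $\widehat Q\widehat\Sigma\widehat Q$.

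**Theorem 3.** *Assume (C1) and (C3). Then $p^{-1}\sum_{j=1}^p|\widehat\tau_j^2-\tau_j^2|=O_p(\delta)$.*

Next, let $\widehat\Lambda$ be the diagonal matrix of the $d$ largest eigenvalues of $\widehat\Sigma$, and let $\widehat B=\widehat\Sigma_d\widehat\Lambda^{1/2}$ have rows $\widehat b_j^\top$. Fix $\tau\in(0,\tau_{\min})$, and retain the coordinates in $J=\{j:\widehat\tau_j^2>\tau^2\}$. The estimator $\widehat Z_i$ maximizes over $z\in\mathbb R^d$ the trimmed log-likelihood
$$\mathcal L(z)=p^{-1}\sum_{j\in J}\log\Phi\big\{(2Y_{ij}-1)(\widehat b_j^\top z-\widehat c_j)/\widehat\tau_j\big\}.$$
Since $1-\Phi(x)=\Phi(-x)$, this is the criterion of [16].

**Theorem 4.** *Assume (C0), (C1), (C3) and $\log p=o(n)$, and fix $i$. With probability tending to one, $\widehat Z_i$ exists and is unique. Moreover,*
$$p^{-1/2}\|\widehat B\widehat Z_i-BZ_i\|=O_p(n^{-1/2}+p^{-1/2}).$$

Since (C4) implies $\log p=o(n)$, this contains Theorem 4 of [16]. Their condition (C5), that the factors are bounded, is not required.

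## 3. Two Examples

The following examples show that the two conditions we made explicit are needed for the original statements to be true. They play no part in the proofs.

**Example 1.** Let $d=2$, $p\ge4$ and $c_j=0$. Take $b_j=(1/2,0)^\top$ for $j\le p-2$, $b_{p-1}=(0,1/2)^\top$ and $b_p=(0,1/4)^\top$. Conditions (C1)–(C3) of [16] hold and $B^\top B/p$ is positive definite, but (C0) fails. Here $\mathcal D(B,\Sigma_d)=1/5$ for every $p$. With $\tau=1/2$, the conclusion of Theorem 4 also fails along a sequence satisfying (C4).

**Example 2.** Let $p=2$, $c_1=0$, $c_2=-1$ and $\sigma_{12}\uparrow1$. Conditions (C1) and (C2) hold uniformly, but no single $C_\epsilon>0$ works in Theorem 1(2). The separation from $\pm1$ enters [16] through a uniform bound on the second derivative of $g$. It is condition (A1) of [7].

## 4. Conclusions

The consistency theory of [16] follows from three deterministic inequalities, (3), (6) and (9). The argument also covers $p$ much larger than $n$, a case left for future work in [16]. Two questions remain. Theorem 4 concerns one subject at a time, and a bound uniform in $i$ would require tracking how the constants depend on $\|Z_i\|$. It would also be useful to know how fast $\lambda_d(B^\top B/p)$ may decay before the factor estimator fails.

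## Appendix A. Proofs of the Theorems

We use two standard inequalities. Weyl's inequality [12] states that $|\lambda_k(A)-\lambda_k(A')|\le\|A-A'\|$ for symmetric $A,A'$. Hoeffding's inequality [11] states that a proportion from $n$ independent trials misses its mean by more than $t$ with probability at most $2\exp(-2nt^2)$.

### Appendix A.1. Proof of Theorem 1

**Step 1.** Moving the threshold $c_j$ to $\widehat c_j$ changes $\ell$ by at most the normal probability between them, which is $|\widehat P_j-P_j|$. The same holds for $c_k$. By (2) and $\ell(c_j,c_k;\sigma_{jk})=P_{jk}$, we obtain
$$\big|\ell(c_j,c_k;\widehat\sigma_{jk})-\ell(c_j,c_k;\sigma_{jk})\big|\le|\widehat P_j-P_j|+|\widehat P_k-P_k|+|\widehat P_{jk}-P_{jk}|. \tag{5}$$
By (1), the left side is the integral of $\phi_2(c_j,c_k;r)$ over the interval between $\sigma_{jk}$ and $\widehat\sigma_{jk}$. On the half of this interval next to $\sigma_{jk}$ we have $|r|\le(1+\sigma_{\max})/2$. The thresholds $c_j,c_k$ are bounded by (C1), so on that half $\phi_2\ge\kappa$ for a constant $\kappa>0$. The left side of (5) is therefore at least $\kappa|\widehat\sigma_{jk}-\sigma_{jk}|/2$, which proves (3).

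Each proportion has variance at most $1/(4n)$. Hence $E(\widehat\sigma_{jk}-\sigma_{jk})^2\le9/(\kappa^2n)$, and summing over $j\ne k$ proves part (1).

**Step 2.** Let $m$ be the largest error among the at most $p^2$ proportions. If $m\le\pi_0/2$, then $\|\widehat\theta_{jk}-\theta_{jk}\|\le Cm$, because $\Phi^{-1}$ is Lipschitz on $[\pi_0/2,1-\pi_0/2]$. Also $\dot g=(-\partial_a\ell,-\partial_b\ell,1)^\top/\phi_2$ is bounded at $\theta_{jk}$, because $|\partial_a\ell|,|\partial_b\ell|\le1$ and $\phi_2\ge\kappa$. With (3), the maximum in part (2) is then at most $Cm$. Apply Hoeffding's inequality to each proportion with $t=\min(\pi_0/2,\epsilon/C)$. ∎

### Appendix A.2. Proof of Theorem 2

Let $A$ be a symmetric $p\times p$ matrix and put $\eta=\|A-BB^\top\|$. Let $H$ project onto $d$ leading eigenvectors of $A$, and let $Q=I_p-H$. Since $\lambda_k(BB^\top)=0$ for $k>d$, Weyl's inequality gives $\|A-HA\|\le\eta$. Therefore
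$$\|HA-BB^\top\|\le2\eta. \tag{6}$$
As $QH=0$, it follows that $\|QBB^\top\|\le2\eta$. Multiply on the right by $B(B^\top B)^{-2}B^\top$, whose norm is at most $1/(\lambda_0p)$ by (C0). This yields
$$\|QH_B\|\le\frac{2\eta}{\lambda_0p},\qquad \mathrm{tr}\{(H_B-H)^2\}=2d-2\,\mathrm{tr}(HH_B)=2\|QH_B\|_F^2\le\frac{8d\eta^2}{(\lambda_0p)^2}. \tag{7}$$
For $A=\Sigma$ we have $\eta=\|D\|\le1$, which proves part (1). For $A=\widehat\Sigma$, Theorem 1(1) gives
$$\widehat\eta:=\|\widehat\Sigma-BB^\top\|\le\|\widehat\Sigma-\Sigma\|_F+1=O_p(p\delta),$$
which proves part (2). ∎

### Appendix A.3. Proof of Theorem 3

We have $\widehat Q\widehat\Sigma\widehat Q=\widehat\Sigma-\widehat H\widehat\Sigma$, and $\widehat\Sigma$ has unit diagonal. Hence
$$\widehat\tau_j^2=1-(\widehat H\widehat\Sigma)_{jj}. \tag{8}$$
So $\tau_j^2-\widehat\tau_j^2=\Delta_{jj}$, where $\Delta=\widehat H\widehat\Sigma-BB^\top$ is symmetric and has rank at most $2d$. By its spectral decomposition and (6),
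$$\sum_j|\Delta_{jj}|\le\sum_k|\lambda_k(\Delta)|\le4d\,\widehat\eta=O_p(p\delta).$$
Neither (6) nor the bound on $\widehat\eta$ uses (C0). ∎

### Appendix A.4. Proof of Theorem 4

We change variables, compare the criterion with the true log-likelihood, and locate the maximum. Since $P(\|Z_i\|>M)\le d/M^2$, it suffices to argue on $\{\|Z_i\|\le M\}$ for each fixed $M$. Constants may now depend on $M$. We may also assume that
$$\widehat\eta\le\lambda_0p/4,\qquad \max_j|\widehat P_j-P_j|\le\pi_0/2.$$
These events have probability tending to one, the second by Hoeffding's inequality and $\log p=o(n)$.

**Step 1.** By Weyl's inequality, $\lambda_d(\widehat\Sigma)\ge\lambda_0p/2$. Define
$$\widetilde B=\widehat HB=\widehat BR,\qquad R=\widehat\Lambda^{-1/2}\widehat\Sigma_d^\top B,$$
and let $\widetilde b_j=R^\top\widehat b_j$ be the rows of $\widetilde B$. Since $\|B\|_F^2\le p$, we have $\|R\|^2\le2/\lambda_0$. By (7), $\|\widehat QH_B\|\le1/2$. So $\widehat H$ is injective on the column space of $B$, and $R$ is invertible. Also by (7),
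$$\|\widetilde B-B\|_F=\|\widehat QH_BB\|_F=O_p(p^{1/2}\delta).$$
Put $\zeta_j=(b_j,P_j,\tau_j^2)$ and $\widehat\zeta_j=(\widetilde b_j,\widehat P_j,\widehat\tau_j^2)$. The last display with the Cauchy–Schwarz inequality, the bound $E|\widehat P_j-P_j|\le n^{-1/2}$, and Theorem 3 give
$$W:=p^{-1}\sum_{j=1}^p\|\widehat\zeta_j-\zeta_j\|=O_p(\delta).$$

Since $\widehat H\widehat\Sigma=\widehat B\widehat B^\top$, identity (8) reads $\|\widehat b_j\|^2+\widehat\tau_j^2=1$. Thus every $j\in J$ has $\|\widehat b_j\|\le1$ and $\tau^2<\widehat\tau_j^2\le1$. Note that $\lambda_0\le1$. It follows that all $\zeta_j$, and all $\widehat\zeta_j$ with $j\in J$, lie in the fixed compact convex set
$$K=\{(b,q,v):\|b\|^2\le2/\lambda_0,\ \ \pi_0/2\le q\le1-\pi_0/2,\ \ \tau^2\le v\le1\}.$$

**Step 2.** For $\zeta=(b,q,v)$, let $f(y,z,\zeta)=\log\Phi[(2y-1)\{b^\top z+\Phi^{-1}(q)\}/\sqrt v\,]$. Define
$$L(z)=\mathcal L(Rz)=p^{-1}\sum_{j\in J}f(Y_{ij},z,\widehat\zeta_j),\qquad L_0(z)=p^{-1}\sum_{j=1}^pf(Y_{ij},z,\zeta_j).$$
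Let $G$ be the gradient or the Hessian of $f$ in $z$. Being smooth, $G$ is bounded and Lipschitz in $\zeta$ for $y\in\{0,1\}$, $\|z\|\le M+1$ and $\zeta\in K$. For such $z$ and every $j$,
$$\big\|I(j\in J)\,G(Y_{ij},z,\widehat\zeta_j)-G(Y_{ij},z,\zeta_j)\big\|\le C\|\widehat\zeta_j-\zeta_j\|. \tag{9}$$
For $j\in J$ this is the Lipschitz property. For $j\notin J$ the first term is absent and the second is bounded, while $\|\widehat\zeta_j-\zeta_j\|\ge\tau_{\min}^2-\tau^2>0$.

Averaging (9) shows that the gradients of $L$ and $L_0$, and likewise their Hessians, differ by at most $CW$ on $\|z\|\le M+1$. This holds sample by sample, so the dependence between $Y_{ij}$ and $\widehat\zeta_j$ is harmless.

**Step 3.** With $x_j=(b_j^\top Z_i-c_j)/\tau_j$,
$$\nabla L_0(Z_i)=\frac1p\sum_{j=1}^p\frac{b_j\,\phi(x_j)\{Y_{ij}-\Phi(x_j)\}}{\tau_j\,\Phi(x_j)\Phi(-x_j)}.$$
Given $Z_i$, the summands are bounded and uncorrelated, and they have mean zero by (4). So the conditional second moment of this vector is at most $C/p$. By Step 2,
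$$s:=\|\nabla L(Z_i)\|=O_p(p^{-1/2}+\delta).$$

Next,
$$(\log\Phi)''(x)=-\frac{\phi(x)\{\phi(x)+x\Phi(x)\}}{\Phi(x)^2}=-\frac{\phi(x)}{\Phi(x)^2}\int_{-\infty}^x\Phi(t)\,dt<0.$$
Hence $L$ is concave on $\mathbb R^d$. By compactness and (C0), there is also a constant $\gamma>0$ such that, on $\|z\|\le M+1$,
$$\nabla^2L_0(z)\preceq-(3\gamma/\lambda_0)\,B^\top B/p\preceq-3\gamma I_d.$$
With probability tending to one, we then have $s<\gamma$ and, by Step 2, $\nabla^2L\preceq-2\gamma I_d$ on this ball. In that case
$$L(Z_i+h)-L(Z_i)\le s\|h\|-\gamma\|h\|^2,\qquad\|h\|\le1. \tag{10}$$
The left side is negative for $\|h\|=1$, and so by concavity for all $\|h\|\ge1$. Since $L$ is strictly concave for $\|h\|\le1$, it has a unique global maximizer $Z_i+\widehat h$. By (10), $\|\widehat h\|\le s/\gamma$.

As $R$ is invertible, $\widehat Z_i=R(Z_i+\widehat h)$ is the unique maximizer of $\mathcal L$. Finally, $\|\widetilde B\|\le p^{1/2}$, so
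$$p^{-1/2}\|\widehat B\widehat Z_i-BZ_i\|=p^{-1/2}\|(\widetilde B-B)Z_i+\widetilde B\widehat h\|\le O_p(\delta)+s/\gamma=O_p(n^{-1/2}+p^{-1/2}).\qquad∎$$

## Appendix B. Verification of the Examples

### Appendix B.1. Example 1

The matrix $\Sigma$ is block diagonal, with eigenvalues $(p+1)/4>9/8>7/8>3/4$. The first eigenvector is parallel to the first column of $B$. The second is parallel to $(0,\dots,0,1,1)^\top$, whereas the second column of $B$ is parallel to $(0,\dots,0,2,1)^\top$. Their squared cosine is $9/10$, so $\mathcal D(B,\Sigma_d)=1/5$.

Now fix $p$ and let $n\to\infty$. Up to column signs, $\widehat B$ converges in probability to a full-rank matrix with second column $(0,\dots,0,3/4,3/4)^\top$. Each $\widehat\tau_j^2$ has a limit of at least $3/8$, so eventually nothing is trimmed.

Consider the event $Y_{i,p-1}=Y_{ip}=1$, which has probability at least $1/4$. On it, the limiting criterion has a positive derivative in $z_2$ everywhere. The gradients converge uniformly on bounded sets, so any maximizer of $\mathcal L$ leaves every bounded set in probability. We can therefore choose $n\ge p^3$ so large that, with probability at least $1/5$, either no maximizer exists or $p^{-1/2}\|\widehat B\widehat Z_i-BZ_i\|>1$. Doing this for each $p$ gives the required sequence.

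### Appendix B.2. Example 2

Fix an odd $n$, so that $\widehat c_1\neq0$. As $\sigma_{12}\uparrow1$, we have $P_{12}\to1/2$, $\partial_a\ell\to-\phi(0)$, $\partial_b\ell\to0$ and $\phi_2\to0$ at the true parameters. Also $\widehat P_{12}=\widehat P_1$ with probability tending to one. On this event, if both estimated thresholds are finite,
$$\dot g(\theta_{12})^\top(\widehat\theta_{12}-\theta_{12})=\frac{\Phi(-\widehat c_1)-1/2+\phi(0)\widehat c_1+o(1)}{\phi_2(0,-1;\sigma_{12})}.$$
The limit of the numerator takes finitely many values, all nonzero. So this term diverges, whereas $|\widehat\sigma_{12}-\sigma_{12}|\le2$. For large $n$ the thresholds are finite with probability close to one. The probability in Theorem 1(2) can thus be made close to one for arbitrarily large $n$.
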